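\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dfc}{def}

\title{On the complexity of Mumford--Shah type regularization with one measurement removed or added}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-dimensional inverse problems with truncated quadratic regularization are solvable in polynomial time for the identity operator, and are NP-hard in general. We determine what happens when the identity on $\R^N$ is changed by a multiple of an orthogonal projection $P$ of fixed rank $r$, given as part of the input. For $I-\eps P$ with $0<\eps\le1$, a global minimizer can be computed in time $N^{O(r\log N)}$. Under the Exponential Time Hypothesis this exponent is optimal for exact minimization, up to an absolute constant, for every fixed choice of $\eps$ and of the regularization parameters. Under that hypothesis, therefore, losing a single linear measurement gives a problem that is neither polynomial nor NP-hard. For $I+\eps P$, exact minimization is NP-hard for every $\eps>0$, already when $r=1$. We also give a consequence for $\ell_0$-regularized least squares.

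\vspace{1mm}
\noindent{\bf Keywords:} inverse problems, Mumford--Shah functional, truncated quadratic regularization, parametric shortest paths, Exponential Time Hypothesis, sparse recovery
\end{abstract}

\section{Introduction}

Suppose that a piecewise smooth signal in $\R^N$ is to be estimated from noisy values $y$ of a known linear map $A$. A classical estimator \cite{GG,BZ} minimizes
\begin{equation}\label{eq:J}
\cJ(x)=\norm{Ax-y}^2+\sum_{j=1}^{N-1}Q(x_{j+1}-x_j),\qquad Q(u)=\alpha\min\{u^2,\beta\},
\end{equation}
where $\alpha,\beta>0$ and the norm is Euclidean. For $A=I$ this is the discrete Mumford--Shah functional, which dynamic programming minimizes in polynomial time \cite{Cha}. Alexeev and Ward \cite{AW} proved that the problem is NP-hard for general $A$. Later work gave NP-hardness for the piecewise constant model \cite{SWD} and strong inapproximability for least squares with concave penalties \cite{Chen}. The related $\ell_0$ problem is NP-hard even for banded matrices; see \cite{FG}.

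We ask how close to the identity the difficulty begins, and consider
\[
A=I\pm\eps P,\qquad P\text{ an orthogonal projection of rank }r.
\]
With the plus sign and $r=1$, all samples are observed, along with one extra linear measurement. The choice $A=I-P$ amounts to observing all but $r$ coefficients in an orthonormal basis. Equivalently, the data contain an unknown combination of $r$ known background signals. Such shared coefficients are a familiar obstacle to dynamic programming in change-point regression, where Bai and Perron \cite{BP} treat them by an alternating iteration.

In this paper we show that the sign decides the complexity. Fix rational $\alpha,\beta,\eps>0$ and an integer $r\ge1$, and let $P$ and $y$ be the input.
\begin{itemize}
\item For $A=I-\eps P$ with $\eps\le1$, a minimizer can be found in time $N^{O(r\log N)}$ times a polynomial in the input length (Theorem~\ref{thm:alg}). So the hardness theorem of \cite{AW} cannot be extended to these operators, unless NP has quasi-polynomial algorithms.
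\item For the same operators, the Exponential Time Hypothesis (ETH) rules out time $O(N^{cr\log N})$, where $c>0$ is an absolute constant (Corollary~\ref{cor:main}). This is the main result.
\item For $A=I+\eps P$ and $r=1$, the problem is NP-hard (Theorem~\ref{thm:plus}).
\end{itemize}
Both lower bounds concern exact, or exponentially accurate, minimization. We make no claim about the piecewise constant model of \cite{BP}.

The exponent $\log N$ comes from parametric shortest paths. If the arc lengths of an $N$-vertex graph depend linearly on a parameter, the shortest path changes at most $N^{O(\log N)}$ times \cite{Gus}. This bound is attained \cite{Car,MS}, even in planar graphs \cite{GR}, and it was used for optimization in \cite{NKBM}. Our algorithm follows the same doubling argument, with sign conditions counted round by round as in \cite{Mul}. Our reduction borrows from \cite{MS,GR} the idea of a recursion with three copies of the previous level. Those lower bounds count breakpoints, which an optimization algorithm need not list. To bound the running time, we make the recursion compute a square exactly, so that its paths can carry truth assignments. We then realize these paths as jump sets of \eqref{eq:J}, for arbitrary fixed $\alpha$ and $\beta$.

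\section{The minimization recast as a path problem}

Put $\gamma=\alpha\beta$ and $(Dx)_j=x_{j+1}-x_j$. For a \emph{jump set} $S\subseteq\{1,\dots,N-1\}$, let
\[
\cJ_S(x)=\norm{Ax-y}^2+\alpha\sum_{j\notin S}(Dx)_j^2+\gamma|S|.
\]
Then $\cJ=\min_S\cJ_S$. Each $\cJ_S$ is a nonnegative quadratic, so $\cJ$ attains its minimum. Note that $\sqrt{\min\cJ}$ is a $1$-Lipschitz function of $y$, being a minimum of such functions.

Write $E(z)$ for the minimum of \eqref{eq:J} when $A=I$ and $y=z$, in any dimension. We use three elementary properties.
\begin{enumerate}
\item[(E1)] Adding a constant to all entries of $z$ does not change $E(z)$. For a concatenation,
\[
E(z')+E(z'')\le E(z',z'')\le E(z')+E(z'')+\gamma.
\]
\item[(E2)] The minimum of $(x_1-z_1)^2+(x_2-z_2)^2+\alpha(x_2-x_1)^2$ is $\alpha(z_2-z_1)^2/(1+2\alpha)$. Hence, in any dimension, a jump set that omits $j$ costs at least $\alpha(Dz)_j^2/(1+2\alpha)$.
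\item[(E3)] If the entries of $z$ lie in an interval of length $\sqrt\beta$, then $E(z)=\min_x\norm{x-z}^2+\alpha\norm{Dx}^2$. Indeed, clipping $x$ to that interval increases neither objective, and the two objectives agree on clipped vectors.
\end{enumerate}

There is also a closed form for $E$. Define $\lambda\in(0,1)$, $\theta>0$ and a matrix $K$ by
\[
\lambda+\lambda^{-1}=2+\alpha^{-1},\qquad \theta^2=\frac{\gamma\lambda}{1-\lambda^2},\qquad K=DD^\top+\alpha^{-1}I.
\]
For $b=(b_0,\dots,b_N)$, let
\begin{equation}\label{eq:Gamma}
\Gamma_b(S)=\sum_{i<j}\frac{(b_j-\lambda^{j-i}b_i)^2}{1-\lambda^{2(j-i)}},
\end{equation}
where the sum is over \emph{consecutive} elements $i<j$ of $S\cup\{0,N\}$. Write $\Gamma_b^{\rm all}$ for the value at $S=\{1,\dots,N-1\}$. When $b_0=b_N=0$, we identify $b$ with $(b_1,\dots,b_{N-1})$.

\begin{lemma}\label{lem:closed}
If $b_0=b_N=0$ and $Dz=\theta Kb$, then
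\[
E(z)/\gamma=\Gamma_b^{\rm all}+\min_S\bigl(|S|-\Gamma_b(S)\bigr).
\]
\end{lemma}

\begin{proof}
For fixed $S$, we must minimize $\norm{x-z}^2+\alpha\norm{Dx-v}^2$ over $x$ and over $v$ supported in $S$. Minimizing over $x$ leaves
\[
(Dz-v)^\top K^{-1}(Dz-v)=\theta^2b^\top Kb-2\theta\, b^\top v+v^\top K^{-1}v.
\]
Minimizing over $v$ leaves $\theta^2$ times
\[
b^\top Kb-b_S^\top\bigl((K^{-1})_{SS}\bigr)^{-1}b_S=b^\top Kb-\min\{\xi^\top K\xi:\xi_S=b_S\}.
\]
With $\xi_0=\xi_N=0$ we have $\xi^\top K\xi=\lambda^{-1}\sum_{t=1}^N(\xi_t-\lambda\xi_{t-1})^2$. Between consecutive elements $i<j$ of $S\cup\{0,N\}$, the only constraint on the quantities being squared is
\[
\sum_{t=i+1}^j\lambda^{j-t}(\xi_t-\lambda\xi_{t-1})=b_j-\lambda^{j-i}b_i.
\]
By the equality case of Cauchy--Schwarz, the minimum of $\xi^\top K\xi$ is $\lambda^{-1}(1-\lambda^2)\Gamma_b(S)$. The same expression with $\Gamma_b^{\rm all}$ equals $b^\top Kb$. The definition of $\theta$ now gives the claim.
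\end{proof}

Next, let $A=I-\eps P$ with $0<\eps\le1$, let the columns of $V$ be a basis for the range of $P$, and let $y=Ay^0$. Put $\kappa=(1-\eps)^2/(1-(1-\eps)^2)$. Splitting $x-y^0$ along the range and kernel of $P$ shows that
\[
\norm{Ax-y}^2=\min_{\tau\in\R^r}\ \norm{x-y^0-V\tau}^2+\kappa\norm{V\tau}^2.
\]
Consequently,
\begin{equation}\label{eq:G}
\min\cJ=\min_{\tau\in\R^r}G(\tau),\qquad G(\tau)=E(y^0+V\tau)+\kappa\norm{V\tau}^2.
\end{equation}
Thus we are choosing the best member of an $r$-parameter family of denoising problems. This observation yields an algorithm for a somewhat larger class of operators.

\begin{theorem}\label{thm:alg}
Let $A,y,\alpha,\beta$ be rational, and suppose that $I-A^\top A$ is positive semidefinite of rank $r\ge1$. A minimizer of $\cJ$ can be computed in time $N^{O(r\log N)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Write $I-A^\top A=VW^{-1}V^\top$, where $W$ is a positive definite $r\times r$ principal submatrix and $V$ consists of the corresponding columns. Then
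\[
\norm{Ax-y}^2=\min_\tau\ \norm y^2+\tau^\top W\tau+\norm x^2-2\ip{A^\top y+V\tau}{x}.
\]
For fixed $\tau$ and $S$, minimization over $x$ splits over the segments between jumps. Up to a term independent of $S$, its value is the length of the path $S\cup\{0,N\}$ in the acyclic graph on $\{0,\dots,N\}$. The length of an arc $(i,j)$ is a quadratic polynomial in $\tau$, computable by linear algebra. It suffices to list a family of paths that contains a shortest one for every $\tau$. We then minimize $\cJ_S$ for each listed $S$ and keep the best result.

A \emph{table} assigns a path $\pi_{ij}$ from $i$ to $j$ to each pair $i<j$. Call it $t$-correct at $\tau$ if each $\pi_{ij}$ is at least as short as every path from $i$ to $j$ with at most $2^t$ arcs. The table of single arcs is $0$-correct everywhere. If a table is $t$-correct at $\tau$, we get a $(t+1)$-correct one by choosing, for each $i<j$, the shortest of $\pi_{ij}$ and the concatenations $\pi_{ik}\pi_{kj}$. These choices depend only on the signs at $\tau$ of $O(N^4)$ quadratic polynomials.

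The sign vectors realized on $\R^r$ by $s$ rational quadratic polynomials number at most $s^{r+1}2^{O(r)}$. They can be listed within that time bound, times a polynomial in the bit length \cite[Chapter 13]{BPR}. So each table has $N^{O(r)}$ possible successors, and we generate them all. After $\lceil\log_2N\rceil$ rounds we have $N^{O(r\log N)}$ tables, and their entries $\pi_{0N}$ form the required family.
\end{proof}

\section{Reduction from 3-SAT}

Recall that ETH \cite{IP} asserts the existence of $\delta_0>0$ such that no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$. We will encode a formula on $rk^2$ variables in a signal of length $2^{O(k)}$.

The reduction passes through an intermediate problem. A \emph{staircase} is an integer sequence $p=(p_0,\dots,p_T)$ with $p_0=0$ and $p_t-p_{t-1}\in\{0,1\}$. Given tables $f_t:\{0,\dots,T\}\to\mathbb Q$ and vectors $g_t\in\mathbb Q^r$, the \emph{staircase problem} is to minimize
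\[
\Phi(p)=\sum_{t=1}^Tf_t(p_t)-\Bigl\lVert\sum_{t=1}^Tp_tg_t\Bigr\rVert^2
\]
over all staircases.

\begin{theorem}\label{thm:sat}
From a 3-CNF formula with $rk^2$ variables and $M$ clauses, one can compute a staircase problem and a rational $\Delta>0$ with the following property. If the formula is satisfiable then $\min\Phi=0$, and otherwise $\min\Phi\ge\Delta$. The running time and the output length are $(2^krM)^{O(1)}$.
\end{theorem}

\begin{proof}
Put
\[
n=2^k,\qquad q=n^3,\qquad B=3^kn^4rM,\qquad c_0=1,\qquad c_l=c_{l-1}^2/B^3\quad(1\le l\le k).
\]
A \emph{digit} is an element of $\{0,\dots,n-1\}$. For a word $d=(d_1,\dots,d_l)$ of digits, let $[d]=\sum_ic_id_i$. Since $n\sum_{j>i}c_j\le c_i/2$, distinct words of length $l$ satisfy $|[d]-[d']|\ge c_l$. We first work with \emph{walks}, meaning integer sequences in $[0,B]$ whose steps $u_t=p_t-p_{t-1}$ are digits. Below, $\Var$ is the variance of a finite list under the uniform distribution.

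\medskip\noindent\emph{Blocks.}
Fix multiplicities $e_1,\dots,e_k\in\{1,\dots,q\}$. A block of level $0$ is a walk with no steps. A block of level $l$ is a walk
\[
W=W_1\,W_2\,Z\,W_3,
\]
where the $W_i$ are blocks of level $l-1$ and $Z$ consists of $e_l$ steps, which receive the label $l$. A block has at most $3^kq$ steps. It \emph{spells} the word $d$ if, for each $i$, every step labelled $i$ equals $d_i$. In that case its total displacement is $\sum_{i\le l}3^{l-i}e_id_i$.

We define three functions $s,m,a$ of a block, all zero at level $0$. Let $\overline u$ and $\overline{u^2}$ be the mean and mean square of the steps in $Z$. Put
\[
s(W)=\tfrac13\sum_{i=1}^3s(W_i)+c_l\overline u.
\]
Thus $s(W)=\sum_t\omega_tu_t$ for fixed positive weights $\omega_t$. We have $0\le s(W)\le1$, and $s(W)=[d]$ if $W$ spells $d$. With the same weights, put
\[
m(W)=\tfrac12\sum_t\omega_t(p_t^2-p_{t-1}^2).
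\]
Then $0\le m(W)\le B$, and translating all positions of $W$ by $v$ adds $v\,s(W)$ to $m(W)$. Finally, put
\[
a(W)=\tfrac13\sum_{i=1}^3a(W_i)+c_l^2\,\overline{u^2}+\frac{2c_l}{e_l}\bigl(m(W_1)-2m(W_2)+m(W_3)\bigr).
\]
We claim that the defect $\dfc(W)=a(W)-s(W)^2$ of a block of level $l$ satisfies
\begin{equation}\label{eq:defect}
\dfc(W)=0\ \text{ if $W$ spells a word},\qquad \dfc(W)\ge c_l^2/B\ \text{ otherwise}.
\end{equation}

The claim is trivial at level $0$. At level $l$, let $\overline s$ be the mean of the three values $s(W_i)$. Expanding the square gives
\begin{gather}
\dfc(W)=\tfrac13\sum_i\dfc(W_i)+\Var\bigl(s(W_i)\bigr)+c_l^2\Var(Z)+2c_l\Xi,\label{eq:expand}\\
\Xi=\frac{m(W_1)-2m(W_2)+m(W_3)}{e_l}-\overline u\,\overline s,\qquad |\Xi|\le3B.\nonumber
\end{gather}
Suppose that $W_1,W_2,W_3$ spell the same word, and let $v$ be their common displacement. Then $W_2$ is $W_1$ translated by $v$, and $W_3$ is $W_2$ translated by $v+e_l\overline u$. Hence $\Xi=0$, and $\dfc(W)=c_l^2\Var(Z)$. This is zero if the steps of $Z$ agree, and is otherwise at least $c_l^2/(2e_l)\ge c_l^2/B$.

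In the remaining case, either some $W_i$ spells no word, or two of them spell different words. The first two terms of \eqref{eq:expand} then sum to at least
\[
\min\{c_{l-1}^2/(3B),\ c_{l-1}^2/9\}=B^2c_l/3.
\]
As $B\ge48$, we get $\dfc(W)\ge(B^2/3-6B)c_l\ge c_l^2/B$. This proves \eqref{eq:defect}.

\medskip\noindent\emph{Clauses.}
Divide the variables into $rk$ groups of $k$. An assignment is then a list of $r$ words $d^1,\dots,d^r$, each of $k$ digits. For clause $j$, let $d',d'',d'''$ be the digits containing its three variables, repetitions allowed, and define the linear form $F_j=d'+nd''+n^2d'''$. Its value modulo $q$ determines whether the clause holds. Put $F_0=0$.

Our walk starts at $0$ and consists of blocks $W_{j\mu}$ of level $k$, for $1\le j\le M$ and $1\le\mu\le r$, in lexicographic order. Its positions never exceed $B$. Since $3$ is invertible modulo $q$, we can choose the multiplicities of $W_{j\mu}$ so that $3^{k-i}e_i$ is congruent modulo $q$ to the coefficient of $d_i^\mu$ in $F_j-F_{j-1}$. If every $W_{j\mu}$ spells $d^\mu$, the position at the end of $W_{jr}$ is then congruent to $F_j$.

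For an arbitrary walk, read the position at the end of $W_{jr}$, modulo $q$, as three digits. Let $\chi_j$ be $1$ if these digits falsify clause $j$, and $0$ otherwise. Consider the objective
\begin{equation}\label{eq:walk}
\sum_{\mu=1}^r\Biggl[\frac1M\sum_ja(W_{j\mu})-\Bigl(\frac1M\sum_js(W_{j\mu})\Bigr)^2\Biggr]+\sum_j\chi_j.
\end{equation}
Each bracket equals $\frac1M\sum_j\dfc(W_{j\mu})+\Var_j\bigl(s(W_{j\mu})\bigr)$. By \eqref{eq:defect}, it vanishes if the blocks $W_{1\mu},\dots,W_{M\mu}$ spell a common word, and is otherwise at least $\Delta=c_k^2/B^2$. When all brackets vanish, \eqref{eq:walk} counts the clauses falsified by the assignment that is spelled. So the minimum of \eqref{eq:walk} is $0$ for a satisfiable formula, and at least $\Delta$ otherwise.

\medskip\noindent\emph{Unit steps.}
The function $s$ is linear in the positions. The function $a$ is a sum of functions of single positions and of positive multiples of squared steps. Replace each step $u$ by $n-1$ steps $\zeta_1,\dots,\zeta_{n-1}\in\{0,1\}$ with sum $u$, and replace $u^2$ by $\sum_i(2i-1)\zeta_i$. This sum is at least $u^2$, with equality when the ones come first, so the minimum is unchanged. Each $\zeta_i$ is a difference of two positions, so the objective now has the form $\Phi$, with $T\le B$. Since $c_k=B^{-3(2^k-1)}$, all numbers have $(2^krM)^{O(1)}$ bits.
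\end{proof}

We now realize staircases as jump sets. The signal will have $T+1$ widely separated layers of possible jumps, with every possible jump almost exactly at the threshold of being worth its cost. Jumps within a layer exclude one another. Jumps in neighbouring layers interact weakly, and this interaction forces their positions to form a staircase.

\begin{theorem}\label{thm:embed}
Fix rational $\alpha,\beta>0$ and $0<\eps\le1$, and an integer $r\ge1$. Given a staircase problem with $g_t\in\mathbb Q^r$ and a rational $\Delta>0$, one can compute in polynomial time a rational orthogonal projection $P$ of rank $r$, a vector $y\in\mathbb Q^N$ and a rational $C$ such that, for $A=I-\eps P$,
\[
\min\Phi=0\ \Longrightarrow\ \min\cJ<C-2^{-N},\qquad \min\Phi\ge\Delta\ \Longrightarrow\ \min\cJ>C+2^{-N}.
\]
Here $N$ is at most a constant times the square of the input length, and the entries of $P$ and $y$ have $O(N)$ bits.
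\end{theorem}

\begin{proof}
By appending steps with zero coefficients, we may assume that $T$ exceeds any given constant. Multiply the $g_t$ by a small power of two, and multiply the $f_t$ and $\Delta$ by its square, so that $\Delta\le1/2$ and
\begin{equation}\label{eq:small}
\sum_t\max_p|f_t(p)|+\Bigl(T\sum_t\norm{g_t}\Bigr)^2\le\tfrac12(1-\lambda)^2.
\end{equation}
Let $L=\lceil C'(T+\log(1/\Delta))\rceil$ for a large constant $C'$, and put $\eta=\lambda^L$.

In Steps 1--5, $O(\cdot)$ hides factors of at most $C''(L\lambda^{-T})^{C''}$, where $C''$ depends only on $\alpha,\beta,\eps,r$. For large $C'$, every quantity that is $O(\sqrt\eta)$ in this sense is smaller than any prescribed constant multiple of $\Delta\lambda^{2T}$. We use real numbers until Step 5.

\medskip\noindent\emph{Step 1: the layers.}
Put $N_0=(T+2)L$ and $j(t,p)=(t+1)L+p$. Layer $0$ consists of the single index $j(0,0)$. For $1\le t\le T$, layer $t$ consists of the indices $j(t,p)$ with $0\le p\le T$. Call all these indices \emph{sites}. For $0\le j\le N_0$, let $b^0_j=\lambda^{\operatorname{dist}(j,\,\text{sites})}$.

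Put $\tilde f_0=0$ and $g_0=0$. Let $\tilde f_t=f_t$ for $0<t<T$, and let $\tilde f_T(p)=f_T(p)+(1-\lambda)p$. For $\tau\in\R^r$, let $b(\tau)$ agree with $b^0$, except that its two end entries are zero and
\[
b_{j(t,p)}(\tau)=1+\eta\bigl(T+2-\tilde f_t(p)+2p\ip{g_t}{\tau}\bigr).
\]
Define $z(\tau)\in\R^{N_0}$ by $z_1(\tau)=0$ and $Dz(\tau)=\theta Kb(\tau)$. Then $z(\tau)=z^0+U\tau$, where $z^0=O(1)$ and $U=O(\eta)$.

\medskip\noindent\emph{Step 2: at most one jump in each layer.}
Suppose that $\norm\tau=O(\eta^{-1/2})$. Then $b(\tau)-b^0=O(\sqrt\eta)$, so $\Gamma_{b(\tau)}(S)=\Gamma_{b^0}(S)+O(\sqrt\eta)$ for every $S$.

For $i<j$ and $\rho=\lambda^{j-i}$, we have $\rho b_i^0\le b_j^0$ and $\rho b_j^0\le b_i^0$. Therefore
\[
0\le b_j^0-\rho b_i^0\le(1-\rho^2)b_j^0,
\]
and the term of $\Gamma_{b^0}(S)$ belonging to $(i,j)$ is at most $(1-\rho^2)(b_j^0)^2$. The last term, with $j=N_0$, is thus $O(\eta^2)$. Each $j\in S$ contributes at least $1-(1-\rho^2)(b_j^0)^2\ge0$ to $|S|-\Gamma_{b^0}(S)$. This contribution is at least $1-\lambda^2$ if $j$ is not a site. It is at least $\lambda^{2T}$ if $j$ and its predecessor lie in the same layer.

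Call $S$ \emph{admissible} if it consists of sites, at most one from each layer. We have shown that $|S|-\Gamma_{b(\tau)}(S)>0$ for every other $S$. The empty set gives the value $0$, so only admissible sets matter in Lemma~\ref{lem:closed}.

\medskip\noindent\emph{Step 3: the cost of an admissible set.}
For admissible $S$, each term of \eqref{eq:Gamma} has $\rho=O(\eta)$, and so equals $b_j^2-2\rho b_ib_j+O(\eta^2)$. For sites $j(t-1,p_{t-1})$ and $j(t,p_t)$ we have $\rho=\eta\lambda^{p_t-p_{t-1}}$. For sites in nonadjacent layers, $\rho=O(\eta^2)$. It follows that
\begin{gather}
|S|-\Gamma_{b(\tau)}(S)=2\eta\,\Psi(S,\tau)+O\bigl(\eta^2(1+\norm\tau^2)\bigr),\label{eq:Psi}\\
\Psi(S,\tau)=\sum_{j(t,p_t)\in S}\bigl(\tilde f_t(p_t)-2p_t\ip{g_t}\tau-T-2\bigr)+\sum_t\lambda^{p_t-p_{t-1}},\nonumber
\end{gather}
where the last sum is over those $t$ for which $S$ meets both layers $t-1$ and $t$. We claim that
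\begin{equation}\label{eq:ideal}
\min_{S\text{ admissible}}\ \min_\tau\ \bigl(\norm\tau^2+\Psi(S,\tau)\bigr)=\min\Phi-T(T+2)-2.
\end{equation}
The inner minimum is attained at $\tau=\sum p_tg_t$, which has norm at most $1$. If $S$ meets every layer, its value is
\[
\Phi(p)+\sum_{t=1}^T\phi(p_t-p_{t-1})-T(T+2)-2,\qquad \phi(u)=\lambda^u-1+(1-\lambda)u.
\]
The convex function $\phi$ vanishes at $0$ and $1$, and is at least $(1-\lambda)^2$ at every other integer. By \eqref{eq:small}, $|\Phi(p)|\le(1-\lambda)^2/2$ for every sequence $p$, so no sequence beats the best staircase. If $S$ misses a layer, the value is at least $-T(T+2)-\frac12$, which is worse than every staircase. This proves \eqref{eq:ideal}.

\medskip\noindent\emph{Step 4: supplying the term $\norm\tau^2$.}
Expanding the quadratic form gives
\begin{equation}\label{eq:all}
\Gamma^{\rm all}_{b(\tau)}=\Gamma^{\rm all}_{b(0)}+2\eta\ip\ell\tau+O(\eta^2\norm\tau^2)
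\end{equation}
for an explicit vector $\ell=O(1)$. We append $r$ segments that cancel this linear term, produce $\norm\tau^2$, and keep $\tau$ in the range used above.

Let $R=\lceil(1+2\alpha)(N_0+r+2)\rceil$ and $w=(1,-1,\dots,1,-1)\in\R^{2R}$. Put $h=\min_x\norm{x-w}^2+\alpha\norm{Dx}^2$, so that $4\alpha R/(1+2\alpha)\le h\le2R$ by (E2). Put $\Lambda=\gamma(N_0+r+1)$. By (E3), and by applying (E1) and (E2) to the $R$ pairs in $w$,
\begin{equation}\label{eq:anchor}
E(tw)=ht^2\ \text{ if }|t|\le\tfrac12\sqrt\beta,\qquad E(tw)\ge\frac{R\gamma}{1+2\alpha}>\Lambda\ \text{ otherwise}.
\end{equation}
With $\kappa$ as in \eqref{eq:G}, define
\[
\sigma=\Bigl(\frac{2\gamma\eta}{h+2\kappa R}\Bigr)^{1/2},\qquad \tau^0=\frac{\gamma\eta}{\sigma^2h}\,\ell=O(1).
\]
Let $N=N_0+2Rr$, and define $y^0$ and $V$ by the concatenation
\[
y^0+V\tau=\bigl(z(\tau),\ H\mathbf 1+\sigma(\tau_1-\tau_1^0)w,\ \dots,\ rH\mathbf 1+\sigma(\tau_r-\tau_r^0)w\bigr),
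\]
with $H$ to be chosen. The matrix $V$ has rank $r$. We take $P=V(V^\top V)^{-1}V^\top$ and $y=Ay^0$, so that \eqref{eq:G} applies.

Let $\Omega$ be the box on which $\sigma|\tau_\mu-\tau_\mu^0|\le\frac12\sqrt\beta$ for all $\mu$. It contains the unit ball, and $\norm\tau=O(\eta^{-1/2})$ on it. Put
\[
\tilde G(\tau)=r\gamma+E(z(\tau))+\sigma^2h\norm{\tau-\tau^0}^2+\kappa\norm{V\tau}^2.
\]
By (E1) and \eqref{eq:anchor}, $G\le\tilde G$ on $\Omega$, and $G>\Lambda$ outside $\Omega$. Also $\tilde G(0)\le\Lambda$, since $E(z^0)\le\gamma N_0$.

For $\tau\in\Omega$, the entries of all $r+1$ segments are $O(1)$ before the multiples of $H$ are added. By (E2), we can choose an integer $H=O(1)$ so that a jump set omitting any of the $r$ seams between segments costs more than $\Lambda$. A jump set containing all the seams splits the problem. Hence $G=\tilde G$ wherever $G\le\Lambda$, and
\[
\min\cJ=\min_\Omega\tilde G.
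\]
Now combine Lemma~\ref{lem:closed}, \eqref{eq:Psi} and \eqref{eq:all} with $\norm{V\tau}^2=2R\sigma^2\norm\tau^2+O(\eta^2\norm\tau^2)$. By the choice of $\sigma$ and $\tau^0$, on $\Omega$ we get
\begin{equation}\label{eq:final}
\tilde G(\tau)=C_0+2\gamma\eta\Bigl(\norm\tau^2+\min_{S\text{ admissible}}\Psi(S,\tau)+O\bigl(\eta(1+\norm\tau^2)\bigr)\Bigr),
\end{equation}
where $C_0=r\gamma+\gamma\Gamma^{\rm all}_{b(0)}+\sigma^2h\norm{\tau^0}^2$. The error multiplies the coefficient of $\norm\tau^2$ by $1+O(\eta)$ and adds $O(\eta)$. So \eqref{eq:ideal} gives
\begin{equation}\label{eq:value}
\min\cJ=C_0+2\gamma\eta\bigl(\min\Phi-T(T+2)-2+O(\eta)\bigr).
\end{equation}

\medskip\noindent\emph{Step 5: rounding.}
Before forming $y^0$, $V$ and $P$, replace the entries of $z^0,U,\sigma,\tau^0$ by dyadic rationals within $\eta^3$. These can be computed in polynomial time. The proof that $\min\cJ=\min_\Omega\tilde G$ applies unchanged to the rounded data. Since $\sqrt E$ is $1$-Lipschitz, rounding changes $\tilde G$ by $O(\eta^{5/2})$ when $\norm\tau=O(\eta^{-1/2})$. Thus \eqref{eq:final} and \eqref{eq:value} still hold.

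\medskip
The error inside the parentheses in \eqref{eq:value} is at most $\Delta/4$. The two cases of the theorem are therefore separated by at least $\gamma\eta\Delta\ge\gamma\lambda^{2L}$. As $N\ge TL$ and $T$ is large, this exceeds $4\cdot2^{-N}$. We take for $C$ a rational within $2^{-N}$ of $C_0+2\gamma\eta(\Delta/2-T(T+2)-2)$. Finally, $N$ is at most a constant times $TL$, and the entries of $P$ and $y$ have bit length at most a constant times $L$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume ETH. There is an absolute constant $c>0$ such that the following holds for all fixed rational $\alpha,\beta>0$ and $0<\eps\le1$, and every fixed $r\ge1$. No algorithm running in time $O(N^{cr\log_2N})$ computes $\min\cJ$ to within $2^{-N}$ for all $y$ and all $A=I-\eps P$ with $P$ an orthogonal projection of rank $r$. This remains true when the entries of $P$ and $y$ have $O(N)$ bits.
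\end{corollary}

\begin{proof}
Pad a formula on $\nu$ variables to $rk^2$ variables, with $k=\lceil\sqrt{\nu/r}\,\rceil$. It has $O(\nu^3)$ distinct clauses. In time $2^{O(k)}$, Theorems~\ref{thm:sat} and~\ref{thm:embed} produce an instance with $N\le2^{C_1k}$ for large $k$, where $C_1$ is an absolute constant. The algorithm would then decide the formula in time $2^{cC_1^2\nu+o(\nu)}$. This contradicts ETH if $c<\delta_0/C_1^2$.
\end{proof}

For $\eps<1$, high accuracy is an unavoidable part of such a statement. In that case $A$ is invertible and $\kappa>0$, so \eqref{eq:G} applies to every $y$, and its minimizers satisfy $\norm{V\tau}^2\le\gamma N/\kappa$. Moreover, $\sqrt G$ is Lipschitz in $V\tau$. Solving the denoising problem at $(N/\delta)^{O(r)}$ grid points therefore gives $\min\cJ$ to within any $\delta\in(0,1)$.

\section{Reduction from SUBSET-SUM}

The opposite sign is much simpler. The reduction of Alexeev and Ward \cite{AW} combines independent binary choices with one measurement that tests a subset sum. We observe that denoising alone can supply the binary choices.

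\begin{theorem}\label{thm:plus}
For all fixed rational $\alpha,\beta,\eps>0$, computing $\min\cJ$ is NP-hard for $A=I+\eps P$, where $P$ is a rational orthogonal projection of rank one.
\end{theorem}

\begin{proof}
Let positive integers $a_1,\dots,a_k$ and a target $C$ be given. Put $t=\frac12\sqrt{\beta(1+2\alpha)}$ and
\[
z=(H+t,\,H-t,\,\dots,\,kH+t,\,kH-t),\qquad v=(a_1,-a_1,\dots,a_k,-a_k).
\]
Let $P$ project onto $v$, and put
\[
\eps'=\frac{2\eps+\eps^2}{\norm v^2},\qquad C^*=\frac{2t}{1+2\alpha}\Bigl(\sum_ia_i+2\alpha C\Bigr),\qquad y=A^{-1}(z+\eps'C^*v).
\]
Since $A^2=I+\eps'vv^\top$, up to an explicit additive constant we have
\[
\norm{Ax-y}^2=\norm{x-z}^2+\eps'(\ip vx-C^*)^2.
\]
We omit that constant below. By (E2), a polynomially bounded $H$ ensures that every jump set omitting a seam between two pairs costs at least $(2k-1)\gamma+1$.

Let $S$ contain all the seams, and let $I_S$ be the set of pairs with an internal jump. Each pair costs exactly $\gamma$ in the denoising problem, whether or not it has a jump. The denoising minimizer $x_S$ has entries $iH\pm t$ for $i\in I_S$, and $iH\pm t/(1+2\alpha)$ otherwise. Therefore
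\[
\cJ_S(x)\ge(2k-1)\gamma+\norm{x-x_S}^2+\eps'(\ip vx-C^*)^2,
\]
with equality at $x=x_S$, and
\[
\ip v{x_S}-C^*=\frac{4\alpha t}{1+2\alpha}\Bigl(\sum_{i\in I_S}a_i-C\Bigr).
\]
If some subset sums to $C$, then $\min\cJ=(2k-1)\gamma$. Otherwise the minimum is larger by at least a positive constant times $\norm v^{-2}$. As $\sqrt{\min\cJ}$ is $1$-Lipschitz in $y$, rounding $y$ and the threshold to polynomially many bits preserves the distinction.
\end{proof}

\section{Connection to sparse recovery}

Consider the $\ell_0$-regularized problem
\begin{equation}\label{eq:l0}
\min_u\ \norm{Xu-y'}^2+\norm u_0,
\end{equation}
where $\norm u_0$ counts nonzero entries. Gao and Li \cite{GL} showed that its cardinality-constrained form is polynomial when $X^\top X$ is positive definite and all but a fixed number of its eigenvalues equal the largest one. This includes the case where $(X^\top X)^{-1}$ is the identity plus a positive semidefinite matrix of rank one. Under ETH, adding an arbitrarily small tridiagonal term destroys this tractability.

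\begin{corollary}
Assume ETH, let $c$ be as in Corollary~\ref{cor:main}, and let $\alpha>0$ be the square of a rational. No algorithm computes \eqref{eq:l0} in time $O(N^{c\log_2N})$ on all inputs of length polynomial in $N$ for which
\begin{itemize}
\item $X$ has $N-1$ columns, and the eigenvalues of $X^\top X$ lie in $[(1+16\alpha)^{-1},1]$;
\item $(X^\top X)^{-1}-I-\alpha DD^\top$ is positive semidefinite of rank at most one.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\beta=1$, $\eps=\frac12$ and $r=1$ in Corollary~\ref{cor:main}. Let $\Pi$ be the projection onto the orthogonal complement of $\{(Ax,\sqrt\alpha Dx):x\in\R^N\}$. Put $Xu=\Pi(0,u)$ and $y'=-\Pi(y,0)/\sqrt\alpha$. Then
\[
\min\cJ=\min_{x,u}\ \norm{Ax-y}^2+\alpha\norm{Dx-u}^2+\alpha\norm u_0=\alpha\min_u\bigl(\norm{Xu-y'}^2+\norm u_0\bigr).
\]
By the Woodbury identity,
\[
(X^\top X)^{-1}=I+\alpha D(A^\top A)^{-1}D^\top=I+\alpha D(I+3P)D^\top.
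\]
Both conditions follow, because $\norm D\le2$.
\end{proof}

The instances built in this proof are solved in time $N^{O(\log N)}$ by Theorem~\ref{thm:alg}. Under ETH, they therefore form a family of sparse approximation problems, with columns as close to orthonormal as we wish, whose complexity is $N^{\Theta(\log N)}$.

\end{document}
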